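# A Colouring Proof of the Edge Reversal Characterisation of Minimal I-Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Forbes characterised the minimal I-maps of a Bayesian network structure as the outputs of *ForwardExchange*, an algorithm which sorts the variables by reversing edges. We give a short proof of this theorem. For each edge that must not appear, one separation in the original graph supplies a two-colouring, and no reversal can mix the colours. Two applications follow in a few lines each: a test for equivalence of structures, and Chickering's theorem that Meek's conjecture holds.

## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG), whose conditional independencies are read off by d-separation. A DAG $\mathcal{G}'$ is an *I-map* of a dependency model, such as another DAG $\mathcal{G}$, if every independency of $\mathcal{G}'$ holds in that model. It is a *minimal I-map* if deleting any one of its edges destroys this property.

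The main theorem of Forbes [4, Theorem 3] says that the minimal I-map of $\mathcal{G}$ with a prescribed ordering is obtained by a particular sequence of edge reversals. That reversals produce an I-map is classical [10]. The difficulty is to show that they add no unnecessary edge. Forbes defers the proof, and the definition of the ordering from which his algorithm starts, to a technical report [3] which we have not been able to consult. We state the condition on that ordering in Definition 1 and justify it in the appendices.

Matzkevich and Abramson [6] had proposed two similar algorithms, with a sketch of a proof. Peña [8] found a counterexample, corrected their starting ordering and proved the corrected algorithms correct. He then extended the proof to chain graphs [9], using the same schedule of exchanges as Forbes. Chickering [2] proved the closely related conjecture of Meek [7] with another rule for choosing reversals.

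All of these arguments show that the target graph remains an I-map after each added edge, so they must account for every active path that the edge creates, under every conditioning set. Peña's proofs, the closest complete ones known to us, do this by induction on the number of times a route uses the new edge, with nested cases and a lemma on maximal descendants.

Our proof instead treats one missing edge at a time. It reads a single separation from the original DAG and records it as a colouring, and it needs no analysis of active paths. The nearest idea we know is that of Shachter, Andersen and Poh [11, Theorem 3], who credit Chyu and Shachter. They show that reversals made in reverse target order stay within a triangulation of the moral graph of the whole DAG. That bound is too weak to give minimality. We apply an invariant of a similar kind within the ancestral set of each prefix of the target ordering, where it is exact.

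Section 3 contains the proof and Section 4 the applications. The learning algorithm of [4, Section 4.2] is not treated here.

## 2 Preliminaries

All DAGs are over the same $n$ variables. The parents of $v$ are denoted by $\Pi_v$, and the *family* of $v$ is $\Pi_v\cup\{v\}$. Every variable counts as its own ancestor. An edge $v\to w$ is *covered* if $\Pi_w=\Pi_v\cup\{v\}$. Two DAGs are *equivalent*, written $\mathcal{G}\approx\mathcal{G}'$, if each is an I-map of the other.

We write $I(X,Z,Y)$ for the independence of $X$ and $Y$ given $Z$, which holds trivially if $Y$ is empty. A *causal list* is a DAG together with a topological sort of it. Its *statements* are $I(v,\Pi_v,P_v\setminus\Pi_v)$, where $P_v$ is the set of variables preceding $v$.

We use two standard facts about d-separation and no other outside results.

**Fact 1** (Verma and Pearl [12]). *The independencies of a DAG are the closure of the statements of any one of its causal lists under the following axioms.*

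- *Symmetry:* $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.
- *Decomposition:* $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
- *Weak union:* $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.
- *Contraction:* $I(X,Z,Y)$ and $I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

Thus $\mathcal{G}'$ is an I-map of $\mathcal{G}$ exactly when the statements of a causal list of $\mathcal{G}'$ hold in $\mathcal{G}$. By weak union, a DAG obtained by adding edges to an I-map is again an I-map.

**Fact 2** (Lauritzen, Dawid, Larsen and Leimer [5]). *Let $x,y\notin Z$ be distinct, and let $A$ be the set of ancestors of $Z\cup\{x,y\}$ in $\mathcal{G}$. Form the* moral graph *on $A$ by joining two variables whenever both lie in the family of one member of $A$. Then $I(x,Z,y)$ holds in $\mathcal{G}$ if and only if deleting $Z$ from this graph leaves $x$ and $y$ in different components.*

Suppose $w$ immediately follows $v$ in a causal list. The *exchange* of $v$ with $w$ transposes them in the ordering. If there is no edge $v\to w$, the DAG is unchanged. Otherwise the edge is *reversed*: with $S=(\Pi_v\cup\Pi_w)\setminus\{v\}$, the parent sets of $w$ and $v$ become $S$ and $S\cup\{w\}$ respectively. The result is again a causal list. Note that in a reversal both old families contain $v$, and both new families lie in the union of the old ones.

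## 3 Minimal I-Map Class

Let $\mathcal{M}(M)$ be the set of minimal I-maps of a dependency model $M$. The first part of Forbes's characterisation [4, Theorems 1 and 2] is that the minimal I-map relation on $\mathcal{M}(M)$ respects equivalence and partially orders the equivalence classes. This part is immediate. If $\mathcal{G},\mathcal{G}'\in\mathcal{M}(M)$ and $\mathcal{G}'$ is an I-map of $\mathcal{G}$, then it is a minimal one, because every I-map of $\mathcal{G}$ is an I-map of $M$. So on $\mathcal{M}(M)$ the relation is just inclusion between sets of independencies.

The substantial part is the connection with edge reversal. Fix a DAG $\mathcal{G}$ and a target ordering $\theta=\langle x_1,\dots,x_n\rangle$, and call $i$ the *index* of $x_i$. Let $X_k=\{x_1,\dots,x_k\}$, and let $A_k$ be the set of ancestors of $X_k$ in $\mathcal{G}$. In any topological sort of $\mathcal{G}$, a prefix containing $X_k$ must contain $A_k$. A best match completes every $X_k$ as early as this allows.

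**Definition 1** *A topological sort of $\mathcal{G}$* best matches *$\theta$ if, for every $k$, its shortest prefix containing $X_k$ consists of $A_k$.*

Such a sort exists: list $A_1$, then $A_2\setminus A_1$, and so on, each in any topological order. The algorithm of [4] is as follows.

**Function** *ForwardExchange*: *DAG* $\times$ *Ordering* $\rightarrow$ *DAG*

*ForwardExchange*$(\mathcal{G},\theta)$

1. Take a causal list $L$ of $\mathcal{G}$ whose ordering best matches $\theta$.
2. **for** $i=n$ **down to** $2$ **do** exchange $x_i$ with its successor in $L$ until $x_i$ is in position $i$.
3. **return** the DAG of $L$.

Call the exchange of $v$ with its successor $w$ *forward* if $v$ has a larger index than $w$ and than every variable preceding $v$. While $x_i$ is being moved, the first $i$ positions hold $X_i$. Hence every exchange in step 2 is forward, and the final ordering is $\theta$. We use nothing else about step 2.

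The last sentence of the following theorem is Theorem 3 of [4].

**Theorem 1** *Let $\mathcal{F}=$ ForwardExchange$(\mathcal{G},\theta)$. Then $\mathcal{F}$ is an I-map of $\mathcal{G}$, and it is a subgraph of every I-map of $\mathcal{G}$ having $\theta$ as a topological sort. Consequently, a DAG $\mathcal{G}'$ with topological sort $\theta$ is a minimal I-map of $\mathcal{G}$ if and only if $\mathcal{G}'=\mathcal{F}$.*

We need two lemmas. The first is the classical soundness of edge reversal [10], included for completeness.

**Lemma 1** *The DAG after an exchange is an I-map of the DAG before it.*

*Proof.* We may assume that an edge $v\to w$ is reversed. Let $S$ be as above and let $R=P_v\setminus S$, computed before the exchange. By weak union, the old statements for $v$ and $w$ give $I(v,S,R)$ and $I(w,S\cup\{v\},R)$. Using symmetry freely, contraction gives $I(\{v,w\},S,R)$. Decomposition and weak union now give $I(w,S,R)$ and $I(v,S\cup\{w\},R)$. These are the only new statements, so Fact 1 applies. ∎

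The second lemma is the colouring argument.

**Lemma 2** *Let $j<k$ and $Z=X_k\setminus\{x_j,x_k\}$. If $I(x_k,Z,x_j)$ holds in $\mathcal{G}$, then $x_j\to x_k$ is not an edge of $\mathcal{F}$.*

*Proof.* Delete $Z$ from the moral graph on $A_k$. Colour the component of $x_k$ red and the other components blue, leaving $Z$ uncoloured. By Fact 2, $x_j$ is blue, so no variable of index less than $k$ is red. Call a set *mixed* if it contains both colours.

Let $B$ be the shortest prefix of the current list containing $X_k$. We claim that throughout the algorithm

$$B\subseteq A_k,\quad\text{and no member of }B\text{ has a mixed family.}$$

This holds at the start, when $B=A_k$ and the family of each member is a clique of the moral graph.

Consider a forward exchange of $v$ with $w$. The prefix $B$ cannot end at $v$, for then $v\in X_k$ and $w\notin X_k$, although $v$ has the larger index. So $v$ and $w$ are both inside $B$ or both outside it, and $B$ gains no member. The families of members of $B$ change only if $v,w\in B$ and an edge $v\to w$ is reversed. In that case it suffices to show that the union of the two old families is not mixed.

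- If $v$ is coloured, then both families contain $v$, so neither contains the opposite colour.
- If $v$ is uncoloured, then $v\in Z$. Since the exchange is forward, all members of both families have index less than $k$, so none is red.

This proves the claim. As $x_k$ is red and always lies in $B$, its family in $\mathcal{F}$ does not contain the blue variable $x_j$. ∎

*Proof of Theorem 1.* By Lemma 1, $\mathcal{F}$ is an I-map of $\mathcal{G}$. Let $\mathcal{G}'$ be any I-map of $\mathcal{G}$ with topological sort $\theta$, and suppose that it lacks the edge $x_j\to x_k$, where $j<k$. Its statement for $x_k$ holds in $\mathcal{G}$, and weak union turns that statement into $I(x_k,X_k\setminus\{x_j,x_k\},x_j)$. By Lemma 2, $\mathcal{F}$ lacks the edge too. Since $\theta$ is also a topological sort of $\mathcal{F}$, it follows that $\mathcal{F}$ is a subgraph of $\mathcal{G}'$.

Adding edges preserves the I-map property. Hence, among DAGs with topological sort $\theta$, the I-maps of $\mathcal{G}$ are exactly the supergraphs of $\mathcal{F}$. The only one of these from which no edge can be deleted is $\mathcal{F}$ itself. ∎

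Appendix A follows the algorithm and the colouring through an example.

## 4 Applications

Both results in this section are known. Neither was used above, so Theorem 1 gives independent proofs of them.

### 4.1 Identifying Equivalence

The following contains Chickering's characterisation of equivalence by covered reversals [1], and is a form of the test in [4, Section 4.1].

**Corollary 1** *Let $\theta$ be a topological sort of $\mathcal{G}'$. Then $\mathcal{G}\approx\mathcal{G}'$ if and only if ForwardExchange$(\mathcal{G},\theta)$ reverses only covered edges and returns $\mathcal{G}'$.*

*Proof.* Write $e(\cdot)$ for the number of edges. A reversal preserves this number if the edge is covered, and increases it otherwise. If $\mathcal{G}\approx\mathcal{G}'$, Theorem 1 gives $e(\mathcal{G})\le e(\mathcal{F})\le e(\mathcal{G}')$, and by symmetry $e(\mathcal{G}')\le e(\mathcal{G})$. So every reversed edge is covered and $\mathcal{F}=\mathcal{G}'$.

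Conversely, a covered reversal is undone by exchanging the same pair again, so it preserves equivalence by Lemma 1. ∎

### 4.2 Meek's Conjecture

The next result was conjectured by Meek [7] and proved, with the stated bound, by Chickering [2]. The idea of deducing it from a reordering algorithm is Peña's [8, 9].

**Corollary 2** *Let $\mathcal{H}$ be an I-map of $\mathcal{G}$. Suppose that $r$ edges of $\mathcal{H}$ have the opposite orientation in $\mathcal{G}$, and that $m$ join variables not adjacent in $\mathcal{G}$. Then $\mathcal{G}$ can be transformed into $\mathcal{H}$ by at most $r+2m$ edge additions and covered edge reversals, so that every intermediate graph is a DAG of which $\mathcal{H}$ is an I-map.*

*Proof.* Run *ForwardExchange*$(\mathcal{G},\theta)$ for a topological sort $\theta$ of $\mathcal{H}$. Perform each reversal of an edge $v\to w$ by adding the missing edges from $S$ to $v$ and $w$ one at a time, and then reversing the now covered edge. The added edges agree with the current ordering, so no cycle arises. By Theorem 1 we reach a subgraph of $\mathcal{H}$, and we finish by adding its missing edges.

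Each graph in this sequence is an I-map of the previous one, so $\mathcal{H}$ is an I-map of them all. No adjacency is ever lost, so there are exactly $m$ additions. An edge is reversed only when it disagrees with $\theta$, so there are at most $r+m$ reversals. ∎

## 5 Conclusion

The correctness of *ForwardExchange* rests on two observations. A best matching sort puts the ancestors of each $X_k$ first, so one moral graph governs all the edges into $x_k$. A reversal merges two families with a common member, so forward exchanges respect a separation in that graph. Together these replace the analysis of active paths in earlier proofs.

## References

[1] D.M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 87–98, 1995.

[2] D.M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

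[3] J.I.G. Forbes. Characterisations of Bayesian network structures. Technical Report TR 96/262, Department of Computer Science, Monash University, 1996.

[4] J.I.G. Forbes. A characterisation of Bayesian network structures and its application to learning. In *Proceedings of the Sixth International Workshop on Artificial Intelligence and Statistics*, PMLR R1:203–210, 1997.

[5] S.L. Lauritzen, A.P. Dawid, B.N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[6] I. Matzkevich and B. Abramson. Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, pages 159–165, 1993.

[7] C. Meek. *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University, 1997.

[8] J.M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687, 2011. arXiv:1101.1715.

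[9] J.M. Peña. Towards optimal learning of chain graphs. arXiv:1109.5404, 2011.

[10] R.D. Shachter. An ordered examination of influence diagrams. *Networks*, 20:535–563, 1990.

[11] R.D. Shachter, S.K. Andersen, and K.L. Poh. Directed reduction algorithms and decomposable graphs. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. arXiv:1304.1110.

[12] T.S. Verma and J. Pearl. Causal networks: Semantics and expressiveness. In *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*, 1988.

## Appendix A

This example is of the kind Peña [8] used to show that the starting ordering matters. Let $\mathcal{G}$ be

$$1\to 3\leftarrow 5\to 4\to 2$$

and let $\theta=\langle 1,2,3,4,5\rangle$. The best match is $\langle 1,5,4,2,3\rangle$, and the algorithm runs as follows.

| exchange | resulting ordering | new parent sets |
|---|---|---|
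| 5 with 4 | $\langle 1,4,5,2,3\rangle$ | $\Pi_4=\emptyset,\ \Pi_5=\{4\}$ |
| 5 with 2 | $\langle 1,4,2,5,3\rangle$ | none |
| 5 with 3 | $\langle 1,4,2,3,5\rangle$ | $\Pi_3=\{1,4\},\ \Pi_5=\{1,3,4\}$ |
| 4 with 2 | $\langle 1,2,4,3,5\rangle$ | $\Pi_2=\emptyset,\ \Pi_4=\{2\}$ |
| 4 with 3 | $\langle 1,2,3,4,5\rangle$ | $\Pi_3=\{1,2\},\ \Pi_4=\{1,2,3\}$ |

For $j=1$ and $k=2$, the variables $2,4,5$ are red and $1$ is blue. The family of $3$ is mixed, but $3$ never enters $B$.

If we start instead from $\langle 1,5,3,4,2\rangle$, the same loop returns the graph above with the superfluous edge $1\to2$. This starting sort is the lexicographically first topological sort of $\mathcal{G}$. It also has five inversions relative to $\theta$, the least possible number. So Forbes's theorem would be false if "best matches" meant either "is lexicographically first" or "has the fewest inversions".

## Appendix B

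The following remarks concern the scope of Definition 1. They are not needed for the proof of Theorem 1.

**Earliest placement.** The sort which places $x_1$ as early as possible, then $x_2$, and so on, is a best match. Otherwise let $k$ be least such that $A_k$ is not a prefix. Moving $A_k$ to the front, with relative orders kept, gives a topological sort in which $x_1,\dots,x_{k-1}$ have not moved and $x_k$ is earlier, a contradiction.

**Peña's rule.** The corrected construction in [8] fills the ordering from the right, each time removing the sink of largest index from the remaining graph. (Its additional interchange step never applies, since a sink of larger index than the one removed just before it is a parent of that one.) While the remaining set strictly contains $A_k$, it has a sink outside $A_k$, whose index exceeds $k$. Any sink inside $A_k$ belongs to $X_k$. So all variables outside $A_k$ are removed first, and the result is a best match.

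Methods A and B of [6, 8] repeatedly find the leftmost pair of neighbours that is out of order. They then move, respectively, the smaller index left past larger ones, or the larger index right past smaller ones. All these exchanges are forward, so our proof also covers both methods with Peña's correction.

**Sharpness.** Definition 1 is exactly the condition for a starting sort $\beta$ of $\mathcal{G}$ to work in all of the following extensions. Choose a variable $u$, add a new root $p$ with the single child $u$, and add a new root $q$ with every old variable as a child. Run step 2 from $\langle p,q,\beta\rangle$ with target $\langle p,\theta,q\rangle$.

If $\beta$ is a best match, then so is the extended sort, and the output is minimal for every $u$. If it is not, choose $u\notin A_k$ preceding some $x_j$ with $j\le k$. Moving $q$ to the end makes $p$ a parent of $x_j$, and this edge is never lost. But $p$ is isolated in the moral graph on the ancestors of $X_j\cup\{p\}$, so by Fact 2 and Lemma 2 the minimal I-map has no such edge.
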